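# Direct Minimization of Multi-View PAC-Bayesian Bounds: A Sharp Threshold in the Rényi Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent multi-view PAC-Bayesian bounds charge one Rényi divergence to each view and are minimized by gradient descent. We ask when their global minimum can be computed. For the second-order bounds and the C-bounds, the answer is a sharp threshold. Every prior has a critical order, equal to $1+(4+o(1))/\ln^2N$ for the uniform prior on $N$ voters. Up to this order the bounds can be minimized in polynomial time, and at every larger order the problem is NP-hard. With 100 voters per view, the threshold lies between 1.11 and 1.18. For the joint-error bounds at arbitrary orders, we give an algorithm that comes within a factor $1+\tanh 1\approx1.76$ of the Kullback-Leibler optimum. This comparison constant is exact for a fixed trade-off parameter, and no approximation scheme exists unless P = NP. We also classify the first-order bounds.

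## 1 Introduction

When examples are described by several views, a common strategy is to train voters on each view and combine them by a weighted majority vote. PAC-Bayesian theory certifies such a vote through its Gibbs risk, its joint error (Masegosa et al., 2020) or the C-bound (Lacasse et al., 2006). Goyal et al. (2017) adapted the theory to several views with a two-level posterior. Building on Bégin et al. (2016), Hennequin et al. (2024) gave each view a Rényi divergence of its own order. They obtained ten bounds and learned the vote by gradient descent on them. Rényi penalties also appear in disintegrated bounds for votes (Bastian et al., 2026).

Little is known about minimizing such bounds globally. Thiemann et al. (2017) prove global convergence for the single-view first-order bound with the Kullback-Leibler (KL) divergence, under conditions on the empirical losses. They also exhibit an instance with two local minima. Laviolette et al. (2011) reduce the empirical C-bound to a quadratic program by restricting the posteriors. Masegosa et al. (2020) and Viallard et al. (2021) use local methods. To our knowledge, neither a global guarantee nor a hardness result is known for the multi-view Rényi bounds.

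This paper asks for which orders these bounds can actually be minimized. A Rényi divergence is a multiple of the logarithm of a norm, so it has at most one direction of negative curvature, which a one-dimensional search can handle. The hierarchy can contribute one such direction per view. The Gibbs risk treats the views separately, whereas the joint error couples them. We show that under this coupling, any negative curvature is enough for NP-hardness. Our contributions are the following.

**A Sharp Threshold.** We characterize the largest order $\alpha^*(P)$ at which the divergence from a prior $P$ is convex. We prove that it is the exact boundary between polynomial time and NP-hardness for all six second-order bounds.

**The Price of the Rényi Divergence.** Whatever the orders, the optimized joint-error bound is at most $1+\tanh1$ times its KL counterpart. A posterior with this guarantee can be found in polynomial time. In contrast, the excess of the bound over its smallest empirical term is NP-hard to approximate within any constant factor.

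**First-Order Bounds.** The two bounds based on the Gibbs risk are tractable at all orders. The two that split the Gibbs risk in order to use unlabeled data are NP-hard even with KL. This completes the classification of the ten bounds.

## 2 Multi-view PAC-Bayesian Learning

There are $V\ge2$ views. View $v$ has a finite set of voters $\mathcal H_v$, a prior $P_v$ and a posterior $Q_v$. The views carry a hyper-prior $\pi$ and a hyper-posterior $\rho$. All priors have full support. The vote gives $h\in\mathcal H_v$ the weight $q_{v,h}=\rho_vQ_v(h)$, and we take the probability vector $q$ as our variable.

The learner has $n$ inputs, of which the first $m$ are labeled. Let $W_i(q)$ be the weight of the voters that err on example $i$. For labels $\pm1$, let $M_i(q)=\sum_{v,h}q_{v,h}h(x_i^v)$. The empirical Gibbs risk, joint error and disagreement are
$$\hat r=\frac1m\sum_{i\le m}W_i,\qquad \hat e=\frac1m\sum_{i\le m}W_i^2,\qquad \hat d=\frac1{2n}\sum_{i\le n}(1-M_i^2).$$
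They are respectively linear, convex and concave in $q$. Bounds that involve $\hat d$ are for binary classification only.

For $\beta>1$, let $D_\beta(Q\|P)=\frac1{\beta-1}\ln\sum_hQ(h)^\beta P(h)^{1-\beta}$, and let $D_1$ be the KL divergence. Given view orders $\alpha_v\ge1$ and a hyper-order $\alpha\ge1$, the complexity of $q$ is
$$\mathsf D(q)=\sum_v\rho_vD_{\alpha_v}(Q_v\|P_v)+D_\alpha(\rho\|\pi).$$

### 2.1 First and Second Order Multi-view Bounds

Following Hennequin et al. (2024), set
$$\psi_r=\frac{\mathsf D+\ln\frac{2\sqrt m}\delta}m,\qquad\psi_e=\frac{2\mathsf D+\ln\frac{4\sqrt m}\delta}m,\qquad\psi_d=\frac{2\mathsf D+\ln\frac{4\sqrt n}\delta}n.$$
Upper and lower confidence limits $U(x,\psi)$ and $L(x,\psi)$ come in two forms. In the *inverted KL form*, they are the largest and smallest $p$ with $\mathrm{kl}(x\|p)\le\psi$, where $\mathrm{kl}$ is the Bernoulli divergence. In the *$\lambda$ form*, the upper limit is $(x+\psi/\lambda)/(1-\lambda/2)$ for $\lambda\in(0,2)$, and the lower limit is $(1-\gamma/2)x-\psi/\gamma$ for $\gamma>0$. Unless stated otherwise, we optimize $\lambda$ and $\gamma$ and clip to $[0,1]$, which gives
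$$U=\min\Big\{1,\;x+\psi+\sqrt{\psi^2+2x\psi}\Big\},\qquad L=\big(x-\sqrt{2x\psi}\big)_+ .$$
Write $\bar r=U(\hat r,\psi_r)$ and $\underline r=L(\hat r,\psi_r)$, and likewise for $e$ and $d$. The ten bounds are:

| Formula | $\lambda$ form | Inverted KL form |
|---|---|---|
| $2\bar r$ | $\mathcal R$ | $\mathcal K$ |
| $2\bar e+\bar d$ | $\mathcal E$ | $\mathcal K^u$ |
| $4\bar e$ | $\mathcal E_{\rm II}$ | $\mathcal K_{\rm II}$ |
| $4\bar r-2\underline d$ | $\mathcal R_{\rm II}$ | $\mathcal K^u_{\rm II}$ |
| $1-(1-2\bar r)_+^2/(1-2\underline d)$ | | $\mathcal C^S$ |
| $A/(A+X)$ | | $\mathcal C^T$ |

Here $A=\bar e-\min(\underline r,\frac12)^2$ and $X=\big(\frac14-\bar r+\min(\underline r,\frac12)^2\big)_+$. Thus $\mathcal C^T$ is the C-tandem bound $(\bar e-\underline r^2)/(\bar e-\bar r+\frac14)$ where that bound is informative, and $1$ elsewhere. We call the six bounds in the last four rows *second-order bounds*.

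### 2.2 The Minimization Problem

An instance $I$ lists the labels, the voters' predictions, rational priors and rational orders. Its length is $|I|$. The confidence $\delta$ and an upper limit on the orders are fixed constants. A bound $B$ is *tractable* if a vector $q$ with $B(q)\le\min B+\varepsilon$ can be found in time polynomial in $|I|$ and $1/\varepsilon$. We minimize the bounds themselves, without barrier terms.

The orders are prescribed. If they were free, order one would be optimal, because $D_\beta$ is nondecreasing in $\beta$.

Orders $\beta<1$, which Hennequin et al. suggest exploring, do not give valid bounds. Take identical views, $2m$ equally likely inputs with label $+1$, and $n=m$. Let all functions be voters, with prior mass $1/2$ on the constant $+1$. Put posterior mass $1/3$ on that voter and $2/3$ on the voter that is correct exactly on the sample, and let $\rho=\pi$. Then $\hat r=\hat e=\hat d=0$ and $\mathsf D\le(\ln3)/(1-\beta)$. All ten formulas tend to $0$ as $m\to\infty$, while the vote has risk at least $1/2$.

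## 3 The Critical Rényi Order

Ben-Bassat and Raviv (1978) showed that the Rényi entropy on two symbols is concave up to order 2, and that concavity fails at every order above one on large enough alphabets. We need the exact boundary for an arbitrary prior. The proof is in Appendix B.

**Theorem 3.1 (Critical Order).** *Let $P$ be a prior on at least two voters, and let $\ell=\ln(1/\min_hP(h))$. There is $\alpha^*(P)\in(1,2]$ such that, for $\beta\ge1$, the function $D_\beta(\cdot\|P)$ is convex if and only if $\beta\le\alpha^*(P)$. For $\beta=1+t>1$, this holds if and only if every $Q$ with full support satisfies*
$$\Big(\sum_hQ(h)^{1+t}P(h)^{-t}\Big)\Big(\sum_hQ(h)^{1-t}P(h)^t\Big)\le1+t.\tag{1}$$
*Moreover, $\alpha^*(P)\ge1+c/\ell^2$ for an absolute constant $c>0$, and*
$$\alpha^*(P)=1+\frac{4+o(1)}{\ell^2}\qquad(\ell\to\infty).$$
*For the uniform prior on 100 voters, $1.11\le\alpha^*<1.18$.*

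We call view $v$ *supercritical* if $\alpha_v>\alpha^*(P_v)$. The default experiments of Hennequin et al. use uniform priors on 100 trees per view. Their two fixed orders, $1.1$ and $2$, lie on opposite sides of the threshold.

## 4 Self-Bounding Algorithms

**Global minimization.** We write each nonconvex divergence as a minimum of convex functions indexed by one scalar, and we enumerate these scalars on a grid. This is a standard approach to problems with few nonconvex directions (Vavasis, 1992). The proofs for this section are in Appendix C.

**Theorem 4.1 (Global Minimization).** *For every hyper-order:*

1. *$\mathcal R$ and $\mathcal K$ are tractable, whatever the view orders.*
2. *Given a set of $k$ views that contains all supercritical ones, every second-order bound can be minimized to within $\varepsilon$ in time $(|I|/\varepsilon)^{O(k+1)}$.*

In particular, all six second-order bounds are tractable with the KL divergence, with no condition on the empirical losses.

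**Approximation at arbitrary orders.** For $B\in\{\mathcal E_{\rm II},\mathcal K_{\rm II}\}$, let $B^{\rm KL}$ be the same bound with all view orders set to one. Our algorithm has two steps.

1. Compute a near-minimizer $q$ of $B^{\rm KL}$ by Theorem 4.1.
2. Keep its hyper-posterior $\rho$, and minimize $U(\tilde e,\psi_e)$ over posteriors $Q_v'$ supported within those of $q$, where
$$\tilde e=\sum_v\rho_v\sum_hs_{v,h}\frac{Q_v'(h)^2}{Q_v(h)},\qquad s_{v,h}=\frac1m\sum_{i:\,h(x_i^v)\ne y_i}W_i(q).\tag{2}$$

The function $\tilde e$ is the diagonal majorant of Lee and Seung (2000), applied to the joint error. It removes the coupling between views, which makes the second step tractable.

**Theorem 4.2 (Price of the Rényi Divergence).** *Let $c_\star=1+\tanh1=2/(1+\mathrm e^{-2})$, let $B\in\{\mathcal E_{\rm II},\mathcal K_{\rm II}\}$, and assume $\sqrt m\ge1000\,\delta$. For all orders,*
$$\min B^{\rm KL}\le\min B\le c_\star\min B^{\rm KL}.$$
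*The algorithm returns $q'$ with $B(q')\le c_\star\min B^{\rm KL}+\varepsilon$ in time polynomial in $|I|$ and $1/\varepsilon$. The inequalities also hold for $\mathcal E_{\rm II}$ with any fixed $\lambda\in(0,2)$. In that case $c_\star$ is the best possible constant for every common view order $\beta>1$.*

For a single posterior, the ratio $D_\beta/D_1$ can be arbitrarily large. The theorem shows that after optimization the loss is bounded independently of the orders, the priors and the number of views.

## 5 Hardness of Direct Minimization

Concave penalties are a classical way to force integrality (Sahni, 1974), and they make sparse regression strongly NP-hard (Chen et al., 2017). Just above the critical order, however, our penalty is quasiconvex, and its negative curvature is weak and confined to a small region. Our reduction uses the joint error to hold many views on a segment inside that region. The proofs are in Appendix D.

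**Theorem 5.1 (Hardness above the Critical Order).** *Fix a rational prior $P$, a rational order $\beta>\alpha^*(P)$, a hyper-order and a second-order bound $B$. Consider binary instances in which $\pi$ is uniform and every view has prior $P$ and order $\beta$. For some $c>0$, it is NP-hard to minimize $B$ to within $c/\sqrt{m\ln m}$.*

Together with Theorem 4.1, this gives our main result.

**Corollary 5.2 (Sharp Threshold).** *Assume $\mathrm P\ne\mathrm{NP}$. When all views have prior $P$ and order $\beta\ge1$, each second-order bound is tractable if and only if $\beta\le\alpha^*(P)$.*

For $\mathcal E_{\rm II}$ and $\mathcal K_{\rm II}$, the accuracy in Theorem 5.1 is of optimal order, because $B-B^{\rm KL}=O(1/\sqrt{m\ln m})$ for fixed $P$ (Appendix D.2). When the number of voters may grow, hardness reaches a constant fraction of the bound.

**Theorem 5.3 (No Approximation Scheme).** *Fix a view order $\beta>1$, a hyper-order and $B\in\{\mathcal E_{\rm II},\mathcal K_{\rm II}\}$. Let $B_0=4\min_q\hat e$. For every $C>1$ there is $\eta>0$ such that, even with uniform priors, it is NP-hard to distinguish*
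$$\min B\le(1+\eta)B_0\qquad\text{from}\qquad\min B\ge(1+C\eta)B_0.$$

The two remaining bounds increase with the concave function $\hat d$. They are hard regardless of the divergence.

**Theorem 5.4 (First-Order Bounds with Unlabeled Data).** *Fix a rational prior on at least two voters, shared by all views, and any orders, possibly equal to one. It is NP-hard to minimize $\mathcal E$ or $\mathcal K^u$ to within $m^{-1/4}$, even when $n=2m$.*

## 6 Conclusion

Of the ten multi-view bounds, two are tractable at every order and two are hard at every order. The other six become hard exactly when the view-level divergence stops being convex. With uniform priors on $N$ voters, the orders at which they are both valid and tractable form an interval that starts at one and has length about $4/\ln^2N$. Above that interval, the joint-error bounds can still be brought within a factor $1.77$ of their KL optimum.

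The hardness results concern worst-case samples and do not predict how gradient descent behaves on a given dataset. Two constants remain undetermined: the best polynomial-time approximation ratio, which lies in $(1,c_\star]$ if $\mathrm P\ne\mathrm{NP}$, and the exact price of the Rényi divergence when $\lambda$ is also optimized.

# Supplementary Materials

## A Mathematical Tools

**Rényi divergence** (van Erven and Harremoës, 2014). The divergence $D_\beta$ is nonnegative, nondecreasing in $\beta$, and at most $D_\infty=\ln\max_hQ(h)/P(h)$. For $\beta>1$ and any set $H$ of voters, Hölder's inequality gives
$$D_\beta(Q\|P)\ge\ln\frac1{P(H)}-\frac\beta{\beta-1}\ln\frac1{Q(H)}.\tag{3}$$

**Convex minimization** (Grötschel et al., 1988, Chapter 4). Suppose a convex function on a simplex is bounded by $2^{\mathrm{poly}(|I|)}$ and can be evaluated to any precision in polynomial time. Then it can be minimized to within $\eta$ in time polynomial in $|I|$ and $\ln(1/\eta)$.

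**Set splitting** (Håstad, 2001). Given $J$ four-element subsets of a ground set, it is NP-hard to distinguish two cases. In a *yes-instance*, some red-blue colouring leaves no set monochromatic. In a *no-instance*, every colouring leaves at least $J/10$ sets monochromatic. We may assume that $J$ exceeds any given constant.

**Lemma A.1 (Confidence Limits).** *Extend $U$ by $1$ for $x>1$. In both forms:*

1. *$U$ is concave and nondecreasing. $L$ is nondecreasing in $x$ and nonincreasing in $\psi$. Both change by $O(\sqrt\eta)$ when their arguments change by at most $\eta$.*
2. *$U\le x+\sqrt{2x\psi}+2\psi$. Also $U\ge x+\sqrt{x\psi/2}$ whenever the right side is at most $1/2$.*
3. *Uniformly for $x$ in a compact subset of $(0,1)$, as $\psi\to0$, the two limits are $x\pm\sigma(x)\sqrt{2\psi}+O(\psi)$. Here $\sigma(x)^2$ is $x$ in the $\lambda$ form and $x(1-x)$ in the inverted KL form.*

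*In the inverted KL form, $U\ge x+(1-x)(1-\mathrm e^{-\psi})$ and $L\le x\mathrm e^{-\psi}$ for $x\le1$.*

*Proof.* In the $\lambda$ form, the claims follow from the explicit formulas.

In the other form, $L(x,\psi)=1-U(1-x,\psi)$, so it suffices to treat $U$. Joint convexity of $\mathrm{kl}$ makes $U$ concave. Since $U(0,\psi)=1-\mathrm e^{-\psi}$ and $U(1,\psi)=1$, concavity gives monotonicity in $x$ and the last claim. Item 2 follows from
$$\frac{(p-x)^2}{2p}\le\mathrm{kl}(x\|p)\le\frac{(p-x)^2}{p(1-p)}\qquad(p\ge x),$$
and item 3 from Taylor's formula.

By concavity, increasing $\psi$ by $\eta\le1/2$ increases $U$ by at most $U(x,\eta)-x=O(\sqrt\eta)$. Increasing $x$ by $\eta$ increases $U$ by at most $U(\eta,\psi)-U(0,\psi)$. With $H_2$ the binary entropy, $\mathrm{kl}(\eta\|p)\ge(1-\eta)\ln\frac1{1-p}-H_2(\eta)$. The last difference is therefore at most $\mathrm e^{-\psi}(\eta\psi+H_2(\eta))/(1-\eta)=O(\sqrt\eta)$. ∎

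**Lemma A.2 (Stability).** *Let primes denote values at $q'$. If $|\hat r'-\hat r|$, $\hat e'-\hat e$, $\hat d-\hat d'$ and $\mathsf D'-\mathsf D$ are all at most $\eta$, then every second-order bound satisfies $B(q')\le B(q)+O(n^2\sqrt\eta)$.*

*Proof.* By Lemma A.1, $\bar r$ and $\bar e$ increase by at most $O(\sqrt\eta)$, and $\underline r$ and $\underline d$ decrease by at most $O(\sqrt\eta)$. This settles the four linear formulas.

For the C-bounds, $A$ and $1-2\underline d$ increase by at most $O(\sqrt\eta)$, while $X$ and $(1-2\bar r)_+^2$ decrease by at most $O(\sqrt\eta)$. It remains to bound the denominators. Since $\hat d\le1/2$ and $\underline r^2\le\hat e$, the last claim of Lemma A.1 gives $1-2\underline d\ge1-\mathrm e^{-\psi_d}$ and $A\ge\frac34(1-\mathrm e^{-\psi_e})$. Both are $\Omega(1/n)$ at every posterior. ∎

## B Proof of Theorem 3.1

**The criterion.** By continuity, it suffices to test convexity in the interior of the simplex. Put $y=Q/P$, and let $F=\mathbb E_Qy^t$ and $G=\mathbb E_Qy^{-t}$ be the two factors in (1). Define the inner product $\langle u,u'\rangle=\sum_hu_hu'_hy_h^t/Q(h)$. The derivatives of $F$ in a direction $u$ are
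$$F'=(1+t)\langle u,Q\rangle,\qquad F''=t(1+t)\langle u,u\rangle.$$
Hence $(\ln F)''\ge0$ if and only if $(1+t)\langle u,Q\rangle^2\le tF\langle u,u\rangle$.

The constraint $\sum_hu_h=0$ says that $u$ is orthogonal to $Qy^{-t}$. Under it, the maximum of $\langle u,Q\rangle^2/\langle u,u\rangle$ is
$$\langle Q,Q\rangle-\frac{\langle Q,Qy^{-t}\rangle^2}{\langle Qy^{-t},Qy^{-t}\rangle}=F-\frac1G.$$
The condition becomes $(1+t)(F-1/G)\le tF$, which is (1).

**A single threshold.** Let $Z,Z'$ be independent copies of $\ln y$ under $Q$. Then $FG=\mathbb E\cosh t(Z-Z')$, so $(FG-1)/t$ is continuous and nondecreasing in $t$. Thus (1) holds for all $Q$ exactly when $t$ is at most some $t^*$, and we set $\alpha^*=1+t^*$. For $t>1$, the factor $G$ is unbounded near the boundary while $F\ge1$. Hence $t^*\le1$.

**Lower bound.** Let $t\le1$ and $a=\ell/2$. The AM-GM inequality gives $\sqrt{FG}\le\mathbb E\cosh t(Z-a)$. We claim that
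$$\cosh t(Z-a)\le\cosh ta+\tfrac12\mathrm e^{-Z}\big(t^2\cosh ta+t\sinh ta\big).$$
Since $Z\le\ell$, this is clear when $Z\ge0$. When $Z=-z<0$, expand $\cosh(ta+tz)$ and use $\cosh tz\le1+t^2\mathrm e^z/2$ and $\sinh tz\le t\mathrm e^z/2$. As $\mathbb E\,\mathrm e^{-Z}=1$, convexity follows from
$$\Big(1+\frac{t^2}2\Big)\cosh\frac{t\ell}2+\frac t2\sinh\frac{t\ell}2\le\sqrt{1+t}.\tag{4}$$
Because $\ell\ge\ln2$, the left side is $1+O(t^2\ell^2)$ when $t\ell\le1$. So (4) holds at $t=c/\ell^2$ for a small absolute $c$. For any fixed $c$ and $\ell\to\infty$, the left side is $1+ct/8+o(t)$, so (4) eventually holds whenever $c<4$.

**Upper bound.** Let $Q$ put mass $1/2$ on a voter of smallest prior mass and spread the rest in proportion to $P$. With $\ell'=\ln(\mathrm e^\ell-1)$, we get $FG=1+\sinh^2(t\ell'/2)$. Hence $t^*\le4/\ell'^2$, which completes the asymptotic formula.

Finally, let $\ell=\ln100$. At $t=0.11$, the left side of (4) is below $1.0526$ and the right side is above $1.0535$. At $t=0.18$, we have $\sinh^2(t\ell'/2)>0.1809>t$. ∎

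## C Proofs for the Self-Bounding Algorithms

**Lemma C.1 (Convex Majorants).** *For each divergence $D_\beta(\cdot\|P)$ in the instance, one can list $\mathrm{poly}(|I|/\eta)$ convex functions $f_z$ with $D_\beta\le\min_zf_z\le D_\beta+\eta$.*

*Proof.* If $\beta-1\le c/\ell^2$, Theorem 3.1 lets us take $D_\beta$ itself. Otherwise $\beta'=\beta/(\beta-1)=O(\ell^2)$. We have $D_\beta=\beta'\ln\nu(Q)$, where $\nu(Q)=\|Q/P\|_{L^\beta(P)}\in[1,\mathrm e^\ell]$ is convex. Set
$$f_z=\beta'\big(\mathrm e^{-z}\nu+z-1\big).$$
Then $f_z\ge D_\beta$ for all $z$, and $f_z\le D_\beta+\eta$ when $0\le z-\ln\nu\le\eta/\beta'$. Let $z$ range over a grid of mesh $\eta/\beta'$. ∎

In particular, the sum of a convex function and a single divergence, with a bounded nonnegative coefficient, can be minimized to within $\eta$ in time $\mathrm{poly}(|I|/\eta)$.

**Lemma C.2 (Scalarization).** *Let $\Omega\subset[0,\infty)\times[0,R]$ be compact. For each $\theta$ in a grid of $[0,1]$ of mesh $\eta/(R+1)$, take a point of $\Omega$ that minimizes $\theta x+(1-\theta)\psi$ to within $\eta$. One of these points minimizes $U$ over $\Omega$ to within $O(\sqrt\eta)$.*

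*Proof.* Let $(x^*,\psi^*)$ minimize $U$. We may assume $x^*\le1$, since otherwise $U=1$ on $\Omega$. At $(x^*+2\eta,\psi^*+2\eta)$, the function $U$ has a supergradient that is a nonnegative multiple of some $(\theta_0,1-\theta_0)$ with $\theta_0\in[0,1]$. Round $\theta_0$ up to a grid value $\theta$, and let $(x,\psi)$ be the corresponding point. Then
$$\theta_0(x-x^*)+(1-\theta_0)(\psi-\psi^*)\le\eta+(\theta-\theta_0)(x^*+\psi)\le2\eta.$$
Hence $U(x,\psi)\le U(x^*+2\eta,\psi^*+2\eta)$, and Lemma A.1 applies. ∎

### C.1 Proof of Theorem 4.1

For item 1, Lemma C.2 reduces the problem to minimizing $\theta\hat r+(1-\theta)\psi_r$. With $b=(1-\theta)/m$, this equals, up to an additive constant,
$$\sum_v\rho_v\big[\theta\,\hat r_v(Q_v)+bD_{\alpha_v}(Q_v\|P_v)\big]+bD_\alpha(\rho\|\pi),$$
where $\hat r_v$ is the empirical Gibbs risk of view $v$. Minimize each bracket separately, and then minimize over $\rho$. Each of these problems contains a single divergence.

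For item 2, apply Lemma C.1 to the $k$ given views and to $D_\alpha(\rho\|\pi)$. If $f$ is convex, so is its perspective $\rho_vf(q_{v,\cdot}/\rho_v)$. We therefore obtain $(|I|/\eta)^{O(k+1)}$ convex functions $\mathsf D_z$ of $q$ with $\mathsf D\le\min_z\mathsf D_z\le\mathsf D+2\eta$.

For each $z$, and each $(r,e,d,D)$ in an $\eta$-grid covering the ranges of $(\hat r,\hat e,\hat d,\mathsf D)$, minimize the convex function
$$\max\big\{|\hat r-r|,\ \hat e-e,\ d-\hat d,\ \mathsf D_z-D\big\}$$
to within $\eta$. For some choice, a minimizer $q^*$ of $B$ gives this function a value at most $3\eta$. The computed point then has value at most $4\eta$, so it satisfies the hypothesis of Lemma A.2 relative to $q^*$ with $5\eta$. Take $\eta$ of order $\varepsilon^2/n^4$ and return the candidate with the smallest bound. ∎

### C.2 Proof of Theorem 4.2

The main step concerns a single view. Discarding the voters with the largest density ratio is the classical way to pass from KL to $D_\infty$ (Jain et al., 2002). To obtain the exact constant, we also reweight the voters that are kept.

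**Lemma C.3 (One View).** *Let $w_h\ge0$ and $P_h>0$ with $\sum_hP_h\le1$. Let $\Phi_\beta$ be the minimum of $\sum_hw_hx_h^2+D_\beta(x\|P)$ over probability vectors $x$. Then*
$$\Phi_\infty\le c_\star\big(\Phi_1+\ln(3+\mathrm e)\big).$$

*Proof.* By continuity, assume $w_h>0$, and write $\Phi=\Phi_\infty>0$. The minimizer $x$ for $\Phi_1$ has full support, and $2w_hx_h+\ln(x_h/P_h)$ does not depend on $h$.

Partition $(0,1]$ into left-open intervals $I_h$ of lengths $x_h$, in increasing order of $x_h/P_h$. On $I_h$, set $\kappa=\ln(x_h/P_h)$ and $s=w_hx_h$. Then $\kappa$ is nondecreasing, $s$ is nonincreasing, $\Phi_1=\int(s+\kappa)$, and $\int\mathrm e^{-\kappa}\le1$.

Any probability density $\varphi$ on $(0,1]$ defines a vector $x'_h=\int_{I_h}\varphi$. Evaluating the objective of $\Phi_\infty$ at $x'$ and using Cauchy-Schwarz gives
$$\Phi\le\int s\varphi^2+\sup_{\varphi>0}(\kappa+\ln\varphi).\tag{5}$$
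Let $g=\Phi/s$, which is nondecreasing, and let $G(u)=\int_0^ug$. Taking $\varphi=g/G(u)$ on $(0,u]$ yields
$$\kappa(u)\ge\Phi\Big(1-\frac1{G(u)}\Big)-\ln\frac{g(u)}{G(u)}.\tag{6}$$

Put $\mu=1-\mathrm e^{-2}$ and $\tau(z)=\min\{(1-1/z)_+,\mu\}$. Split $(0,1]$ into the intervals where $G\le1$, where $1<G\le\mathrm e^2$, and where $G>\mathrm e^2$. Let their lengths be $l_1,l_2,l_3$. We bound $\int(\Phi\,\tau(G)-\kappa)$ on each nonempty interval.

- On the first, $\tau(G)=0$. Jensen's inequality and $\int\mathrm e^{-\kappa}\le1$ give the bound $l_1\ln(1/l_1)$.
- On the second, $\int g/G\le2$. So (6) and Jensen's inequality give $l_2\ln(2/l_2)$.
- The third is $(u_0,1]$, where $G(u_0)=\mathrm e^2$. We claim that $\kappa(u)\ge\mu\Phi+\ln(u-u_0)$ there. If $u-u_0\le\mathrm e^2/g(u_0)$, this follows from (6) at $u_0$ and the monotonicity of $\kappa$. Otherwise, apply (5) with $\varphi$ uniform on $(u_0,u]$, for which $\int s\varphi^2\le s(u_0)/(u-u_0)\le\mathrm e^{-2}\Phi$. Integrating the claim gives the bound $l_3\ln(\mathrm e/l_3)$.

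By concavity of the logarithm, the three bounds sum to at most $\ln(3+\mathrm e)$. Therefore
$$\Phi_1+\ln(3+\mathrm e)\ge\Phi\int_0^1\Big(\frac1g+\tau(G)\Big).$$
Now use $1/g\ge y-gy^2/4$ with $y=\mu-\tau(G)$, and substitute $z=G(u)$. The last integral is at least
$$\mu-\frac14\int_0^{\mathrm e^2}(\mu-\tau(z))^2\,dz=\mu-\frac{2-6\mathrm e^{-2}}4=\frac1{c_\star}.\tag{7}$$
This proves the lemma. ∎

**The inequalities.** The first follows from monotonicity in the order. For the second, fix any $q$. Let $q'$ have the same hyper-posterior and be supported within the support of $q$. Cauchy-Schwarz gives $W_i(q')^2\le W_i(q)\sum q_{v,h}'^2/q_{v,h}$, where the sum runs over the voters that err on example $i$. Hence $\hat e(q')\le\tilde e(q')$ for the function in (2), with equality at $q'=q$.

For $a,b>0$, there are weights $w_{v,h}\ge0$ such that
$$a\tilde e+b\psi_e=\frac{2b}m\Big\{\sum_v\rho_v\Big[\sum_hw_{v,h}Q_v'(h)^2+D_{\alpha_v}(Q'_v\|P_v)\Big]+D_\alpha(\rho\|\pi)+\frac12\ln\frac{4\sqrt m}\delta\Big\}.$$
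Apply Lemma C.3 to each bracket, on the support of $Q_v$. The additive loss is absorbed by the last term, because $c_\star\ln(3+\mathrm e)<3.08$ and $\frac12(c_\star-1)\ln4000>3.15$. Thus some $q'$ satisfies
$$a\tilde e(q')+b\psi_e(q')\le c_\star\big(a\hat e(q)+b\psi_e^{\rm KL}(q)\big).$$

The function $U$ is continuous, concave and nonnegative on the quadrant, also for fixed $\lambda$. It is therefore the infimum of its affine majorants $a_0+ax+b\psi$ with $a_0\ge0$ and $a,b>0$. Taking this infimum gives
$$\min_{q'}4U\big(\tilde e(q'),\psi_e(q')\big)\le c_\star B^{\rm KL}(q).$$
Since $B(q')\le4U(\tilde e(q'),\psi_e(q'))$, the second inequality follows.

**The algorithm.** The first step takes polynomial time by Theorem 4.1 with $k=0$. The second does by Lemmas C.1 and C.2, because each scalarized problem splits over the views. The last display gives the guarantee.

**Optimality of the constant.** Fix $\lambda$, $\beta>1$ and $N\ge8$, and let the integer $R$ tend to infinity. Put $z_j=j\mathrm e^2/N$ for $j=1,\dots,N$. The first view has $N$ voters with prior $P_1(j)\propto\mathrm e^{-R\tau(z_j)}$. As $\tau(z_1)=0$, we have $\ln(1/P_1(j))=R\tau(z_j)+O(1)$.

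These voters err on disjoint blocks of $\lceil2RN/(\lambda\mathrm e^2)\rceil$ examples each, out of $m=R^3$. The second view has one voter, which always errs, and $\pi$ is uniform.

Near its minimum, the bound is proportional to $\lambda m\hat e/(2R)+\mathsf D/R+o(1)$. Since $\hat e\ge\rho_2^2$, a minimizer has $\rho_2\to0$. Up to $o(1)$, the problem is therefore to minimize
$$\frac N{\mathrm e^2}\sum_jQ(j)^2+\frac{D_{\alpha_1}(Q\|P_1)}R.$$
At order $\beta$, let $j$ be the largest index with $Q(j)\ge1/R$. By Cauchy-Schwarz and (3), the value is at least $1/z_j+\tau(z_j)-o(1)\ge1-o(1)$.

At order one, take $Q(j)\propto\mu-\tau(z_j)$. The second term tends to $\sum_jQ(j)\tau(z_j)$. Since $\int_0^{\mathrm e^2}(\mu-\tau)=2$, as $N\to\infty$ the value tends to
$$\int_0^{\mathrm e^2}\Big(\frac{(\mu-\tau)^2}4+\frac{\tau(\mu-\tau)}2\Big)=\frac1{c_\star},$$
by (7). The ratio of the two optima thus approaches $c_\star$. ∎

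## D Proofs of the Hardness Results

Every table of predictions can be realized by letting each view contain the index of the input. We therefore specify only the table. The hyper-prior is uniform throughout.

### D.1 Encoding Equations in the Joint Error

Let $V$ be even. An *equation* is a constraint
$$\sum_{v\in Z}Q_v(H_v)=k,$$
where $Z$ is a set of at most $V/2$ views, $H_v\subseteq\mathcal H_v$, and $k\in\{0,\dots,|Z|\}$. Its *sign vector* $s$, indexed by voters, is $+1$ on the sets $H_v$ and on all voters of $V/2-k$ views outside $Z$. It is $-1$ elsewhere. For uniform $\rho$,
$$s\cdot q=\frac2V\Big(\sum_{v\in Z}Q_v(H_v)-k\Big).\tag{8}$$

Given a list of equations, take their sign vectors. For each pair of views $u,v$, add two more vectors, each constant on every view and positive on exactly half of the views. Choose them to agree outside $\{u,v\}$ and to have signs $(+,-)$ and $(-,+)$ on $(u,v)$. Their inner products with $q$ differ by $2(\rho_u-\rho_v)$. Let $T$ be the total number of vectors.

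For each vector $s$, create two examples on which the voters predict $s$, one with each label. Add $14T$ examples on which all voters are correct. Repeating this sample any number of times, we obtain, with $n=m$,
$$\hat r=\frac1{16},\qquad\hat e=\frac1{32}+\Delta,\qquad\hat d=\frac1{16}-2\Delta,\qquad\Delta=\frac1{32T}\sum_s(s\cdot q)^2.\tag{9}$$
Put $\omega=1/(32TV^6)$. The encoding has two properties.

**(E1)** If $\rho$ is uniform and the equations hold, then $\Delta=0$.

**(E2)** If $\Delta\le\omega$, then $|\rho_v-1/V|\le V^{-3}$ for all $v$, and every equation holds to within $1/V$.

For (E2), every $|s\cdot q|$ is at most $V^{-3}$, which gives the claim on $\rho$. Replacing $\rho$ by the uniform distribution then changes $s\cdot q$ by at most $V^{-2}$, and (8) applies.

Now take a set splitting instance. For each set $j$ and each of its 14 non-monochromatic colourings $\sigma$, introduce a variable $x_{j\sigma}$. This variable is the posterior mass of the first voter in a view of its own. For every set $j$, and every other set $j'$ that shares an element $i$ with it, impose the equations
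$$\sum_\sigma x_{j\sigma}=1,\qquad\sum_{\sigma(i)=\rm red}x_{j\sigma}+\sum_{\sigma(i)=\rm blue}x_{j'\sigma}=1.\tag{10}$$

**(E3)** In a yes-instance, (10) has a solution with values in $\{0,1\}$. In a no-instance, if (10) holds with errors below $1/3$, then $\sum_{j,\sigma}x_{j\sigma}(1-x_{j\sigma})\ge J/45$.

The first claim is immediate. For the second, call $j$ *decided* if $x_{j\sigma}\ge2/3$ for some $\sigma$. By (10), these colourings $\sigma$ agree on shared elements, so one global colouring splits all decided sets. At least $J/10$ sets are therefore undecided. Each of them contributes at least $\frac13\sum_\sigma x_{j\sigma}\ge\frac29$.

### D.2 Proof of Theorem 5.1

Constants may depend on $P$, $\beta$ and $\delta$. Let $f=D_\beta(\cdot\|P)$. Since $\beta>1$, the function $f$ is Lipschitz on the simplex.

**The gadget.** As $f$ is not convex, it has negative curvature at some interior point. Hence there are rational distributions $Q^0=(a_h/K)_h$ and $Q^1=(b_h/K)_h$, with integers $a_h,b_h,K$, and a constant $c_1>0$ with the following property. Along $Q^x=(1-x)Q^0+xQ^1$, the function $f$ exceeds its chord by at least $c_1x(1-x)$ for $x\in[0,1]$.

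Along $S^x=(x,1-x,0,\dots,0)$, the Lipschitz property shows that $f$ falls below its chord by at most $c_2x(1-x)$. Choose an integer $K'\ge K$ with $K'c_1\ge2Kc_2+1$. Then $\Gamma(x)=2Kf(S^x)+K'f(Q^x)$ satisfies
$$\Gamma(x)\ge(1-x)\Gamma(0)+x\Gamma(1)+x(1-x).\tag{11}$$

A gadget has $2K$ *switch views*, intended to have posterior $S^x$, and $K'$ *load views*, intended to have posterior $Q^x$. Its variable $x$ is the mass of voter 1 in its first switch view. We impose three families of equations.

- $Q_v(\{1,2\})=1$ for every switch view $v$.
- $Q_u(\{h\})+Q_v(\{h\}^c)=1$ for every voter $h$ and all distinct views $u,v$ of the same kind.
- For every $h$, the masses of voter $h$ in $K$ load views, of voter 1 in $a_h$ switch views, and of voter 2 in $b_h$ other switch views sum to $a_h+b_h$.

The first two families force all switch posteriors to equal $S^x$ and all load posteriors to equal some $Q$. The third then reads $KQ(h)=a_h(1-x)+b_hx$, so $Q=Q^x$. By the same steps, errors of at most $1/V$ in the equations leave every posterior within $O(1/V)$ of its intended value.

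**The complexity term.** Use one gadget for each $x_{j\sigma}$, and add the equations (10). With $g=2K+K'$, there are $V=14Jg$ views, and each equation involves at most $\max(3K,14)\le V/2$ of them. Build the sample (9), repeated so that $m\ge\omega^{-4}$ and $m$ is polynomial in $J$. Put
$$D_0=\frac{13\,\Gamma(0)+\Gamma(1)}{14g}.$$
In a yes-instance, (E1) and (E3) give a posterior with $\Delta=0$ and $\mathsf D=D_0$.

In a no-instance, suppose that $\Delta\le m^{-1/4}$. By (E2), (10), (11) and (E3),
$$\mathsf D\ge\frac1V\sum_{j,\sigma}\Gamma(x_{j\sigma})-O(1/V)\ge D_0+\frac1{630g}-O(1/V).$$
So for large $J$, every posterior has either $\Delta>m^{-1/4}$ or $\mathsf D\ge D_0+c_3$, where $c_3=1/(1000g)$.

**The gap in the bound.** By (9) and Lemma A.1, we can write $B=b_m(\Delta,\mathsf D)$, where $b_m$ is nondecreasing in both arguments. At the point $(r,e,d)=(\frac1{16},\frac1{32},\frac1{16})$, each second-order formula is smooth and equals $1/8$. Its derivative is positive in each upper limit that it contains, and negative in each lower limit. Each formula contains $\bar e$ or $\underline d$.

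Raising $\mathsf D$ from $D_0$ to $D_0+c_3$ raises each $\sqrt\psi$ by $\Theta(1/\sqrt{m\ln m})$. The remainders in item 3 of Lemma A.1, and in the Taylor expansion of the formula, are $O(\ln m/m)$. Hence
$$b_m(0,D_0+c_3)-b_m(0,D_0)=\Omega\big(1/\sqrt{m\ln m}\big).$$
The same expansion gives $b_m(m^{-1/4},0)-b_m(0,D_0)=\Omega(m^{-1/4})$. Thus $\min B$ is at most $b_m(0,D_0)$ in a yes-instance, and exceeds this value by $\Omega(1/\sqrt{m\ln m})$ in a no-instance. ∎

### D.3 Proof of Theorem 5.3

Let $k$ be a large constant integer, let $\theta=1/k$, and take a set splitting instance with $J$ large.

**The instance.** Each set has a *small block* of $T=\lceil k^6J\ln J/(1-\theta)\rceil$ examples and a *large block* of $(k-1)T$ examples. Each element that lies in some set becomes a view, so $V\le4J$. Each view has $J^k$ voters and a uniform prior.

Every voter errs on exactly one block. For each set containing $v$, one voter of view $v$, called *rare*, errs on the large block of that set. The other voters of $v$ are divided as evenly as possible among the small blocks of these sets. Each such group has prior mass at least $1/(2J)$.

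Let $x_b$ be the total weight of the voters that err on block $b$. Let $x^*$ equal $(1-\theta)/J$ on small blocks and $\theta/J$ on large blocks. By Cauchy-Schwarz,
$$\hat e=e_0\sum_b\frac{x_b^2}{x_b^*}\ge e_0\big(1+\|x-x^*\|_1^2\big),\qquad me_0=\frac{T(1-\theta)}J\in[k^6\ln J,\,2k^6\ln J].$$
Since $x=x^*$ is attainable, $B_0=4e_0$. Also $m=O(J^2\ln J)$ and $e_0\le J^{-2}$, and $\ln(4\sqrt m/\delta)\le2\ln J$ for large $J$.

**Yes-instances.** For each set, put weight $\theta/J$ on its rare voter in a red view. Spread weight $(1-\theta)/J$ uniformly over its group in a blue view. Then $x=x^*$.

Red views have total weight $\theta$ and divergence at most $k\ln J$. Blue views have divergence at most $\ln2J$, and $D_\alpha(\rho\|\pi)\le\ln4J$. So $\mathsf D\le4\ln J$ and $\psi_e\le10k^{-6}e_0$. Lemma A.1 gives $B\le(1+5k^{-3})B_0$.

**No-instances.** If $\|x-x^*\|_1>\theta/100$, then $B\ge(1+10^{-4}k^{-2})B_0$. Otherwise, colour a view red if its posterior gives the rare voters mass at least $\theta/100$, and blue if not.

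The large blocks of all-blue sets receive total weight at most $\theta/100$. Their $x^*$-mass is therefore at most $2\theta/100$, so at most $0.02J$ sets are all blue. Hence at least $0.08J$ sets are all red. Their blocks have $x$-mass at least $0.07$, all of which comes from red views.

The rare voters of a view have prior mass at most $J^{1-k}$. By (3), each red view has divergence at least $(k-2)\ln J$ for large $J$. Thus $\mathsf D\ge\frac k{20}\ln J$ and $\psi_e\ge k^{-5}e_0/20$. Lemma A.1 gives $B\ge(1+k^{-5/2}/7)B_0$.

For large $k$, this last inequality holds in both cases. Take $\eta=5k^{-3}$, with $k$ also large enough that $\sqrt k\ge35C$. ∎

### D.4 Proof of Theorem 5.4

For each variable $x_{j\sigma}$, use two views $u,v$, with $x_{j\sigma}=Q_u(1)$ and the equation $Q_u(\{1\})+Q_v(\{1\}^c)=1$. Thus $V=28J$. Add the equations (10) and build the labeled sample of Appendix D.1.

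For each such pair of views, let $s'$ be the sign vector of $Q_u(1)+Q_v(1)=1$. We use these $14J$ vectors only as predictions on unlabeled inputs. Among the $n=2m$ inputs, half are the labeled ones and a fraction $\omega$ carry the vectors $s'$, equally often. On the rest, all voters agree. Let $Y\in[0,1]$ be the average of $(s'\cdot q)^2$. Then
$$2\hat e+\hat d=\frac3{32}+\frac\omega2+\Big(\Delta-\frac\omega2Y\Big).$$

In a yes-instance, some posterior has $\Delta=0$ and $Y=4/V^2$, so the term in parentheses equals $-2\omega/V^2$.

In a no-instance, that term is positive if $\Delta>\omega$. Otherwise, (E2) and (8) give $s'\cdot q=\frac2V(2x_{j\sigma}-1)+O(V^{-2})$, and (E3) yields
$$Y\le\frac4{V^2}\Big(1-\frac4{630}+O(1/V)\Big).$$
The minima of $2\hat e+\hat d$ in the two cases thus differ by at least $\omega/(100V^2)$.

Since $\mathsf D\le\ln V+O(1)$, Lemma A.1 shows that both bounds equal $2\hat e+\hat d+O(\sqrt{\ln m/m})$, uniformly in $q$. Repeating the sample polynomially many times makes all counts integers and makes the gap in the bound exceed $2m^{-1/4}$. ∎
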